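# A statistical local lemma and the shot cost of exponentially concentrated quantum kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A fidelity kernel $\kappa$ is usually measured by counting how often an echo circuit returns the all-zero string. Resolving $\kappa$ in this way takes about $1/\kappa$ shots, so exponentially concentrated kernels are regarded as unusable. We show that, for local embeddings, the discarded bit strings can reduce this cost exponentially.

Consider a lattice circuit of fixed dimension and any depth. Suppose that each region the size of a light cone returns to zero except with a small constant probability. Then $O((1+\ln(1/\kappa))/\varepsilon^2)$ shots of the same circuit determine $\kappa$ to relative error $\varepsilon$. For small $\kappa$ this is optimal among estimators that see only the outcomes. Under known Pauli noise with a small error probability per light cone, the noiseless kernel is recovered at an extra cost linear, rather than exponential, in the expected number of errors.

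Both results follow from a statistical version of the Lovász local lemma. If events of probability at most $p$ have a strong dependency graph with neighborhoods of size at most $\Delta$, and $p\Delta^2\le 1/400$, then the probability that none occurs can be efficiently estimated to relative error from polynomially many unconditioned samples. This condition is tight up to a constant unless $\mathsf{NP}=\mathsf{RP}$.

## I. Introduction

Quantum kernel methods use a quantum device to evaluate overlaps of data-encoded states and leave the training to a classical convex solver [1]. Thanasilp, Wang, Cerezo and Holmes [2] identified a basic obstacle. Fidelity kernels are often exponentially small in the number of qubits, even for shallow embeddings. With polynomially many shots, the Loschmidt echo test then reports zero and the SWAP test reports noise. The trained model ignores its inputs.

The usual response is to change the kernel. One shrinks the bandwidth as the system grows [3], projects onto small subsystems [4], or tolerates a few flipped bits [5]. Behind these proposals lies the belief that an exponentially small overlap cannot be measured.

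The propositions of Ref. [2], however, concern estimators that keep one bit per shot. An echo experiment produces $n$ bits. We ask whether the probability of the all-zero string can be inferred from shots in which that string never appears.

For a product embedding one can multiply single-qubit estimates. Once the light cones overlap, that product can be wrong by an exponential factor. Inclusion–exclusion is exact, but applied to the empirical distribution it just returns the all-zero count. What is needed is an expansion of $\ln\kappa$ whose terms can be estimated with small variance.

We construct such an expansion under a local condition: no small region of the output should be likely to differ from zero. The condition does not involve the number of qubits, and it allows $\kappa$ to be exponentially small in the number of regions. The expansion also accepts the signed samples produced by probabilistic error cancellation. Table I summarizes the consequences.

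| Goal | Assumption | Counting all-zero outcomes | This work |
|---|---|---|---|
| Relative error, no noise | Small local flip probabilities | $\Theta(1/(\kappa\varepsilon^2))$ | $\Theta(\ln(1/\kappa)/\varepsilon^2)$ (Thm. 2, Prop. 1) |
| Relative error, mitigated | The same, and weak noise per light cone | Also exponential in $\eta N_g$ | $O((\ln(1/\kappa)+\eta N_g)/\varepsilon^2)$ (Thm. 2) |
| Additive error, mitigated | Any inputs, weak noise per light cone | Exponential in $\eta N_g$ | $n\cdot\mathrm{poly}(1/\varepsilon)$ (Thm. 3) |
| Relative error, mitigated | A zero-free region, weak noise per light cone | At least of order $1/\kappa$ | $\mathrm{poly}(n/\varepsilon)$ (Thm. 3) |

**Table I.** Shot costs on a lattice of fixed dimension, for small $\kappa$. The echo circuit has $N_g$ gates, each with known Pauli noise of rate at most $\eta$. No exponent in the last column depends on the depth.

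We also prove that the local condition cannot be dropped, that copies of the states cannot replace the echo, and that the kernels covered include classically hard ones unless $\mathsf{BQP}=\mathsf{BPP}$. Earlier work is discussed in Appendix A.

## II. Results

### A. Framework

An embedding is a circuit $U(\boldsymbol x)$ of one- and two-qubit gates on $n$ qubits, with a layout independent of $\boldsymbol x$. Features may be uploaded any number of times. The fidelity kernel is

$$\kappa(\boldsymbol x,\boldsymbol x')=|\langle 0^n|U^\dagger(\boldsymbol x')U(\boldsymbol x)|0^n\rangle|^2 .$$

A *shot* runs the echo circuit $U^\dagger(\boldsymbol x')U(\boldsymbol x)$ and measures every qubit. We count preparation, idling and readout as identity gates, and write $N_g$ for the total number of gates.

Partition the qubits into *cells*, indexed by $V=\{1,\dots,m\}$. The *flag* $Y_v$ is $1$ if some qubit of cell $v$ is measured as $1$, and is $0$ otherwise. Thus $\kappa=\Pr[Y=0]$.

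The *cone* of a cell is the set of gates with a directed path to one of its outputs. Let $C$ be the largest number of gates in a cone. Join two cells in a graph $G$ if their cones intersect. Write $\Gamma(A)$ for a set of cells $A$ together with its neighbors, and let $\Delta\ge\max_v|\Gamma(v)|$.

**Definition 1.** A family $(\zeta_v)_{v\in V}$ is *$G$-dependent* if $\zeta_A$ and $\zeta_{A'}$ are independent whenever $\Gamma(A)\cap A'=\emptyset$.

The flags are $G$-dependent, because disjoint cones act on disjoint qubits. Two examples are useful.

- For a nearest-neighbor embedding of depth $L$ on a $D$-dimensional lattice, take cubic cells of side $4L$. Then $\Delta=3^D$ at every depth, and $C=O(L^{D+1})$.
- For arbitrary connectivity, single-qubit cells give $\Delta,C\le 2^{O(L)}$.

In the noisy setting, each gate is followed by a known Pauli channel on its qubits, with error probability at most $\eta$. As is standard in probabilistic error cancellation [6], we assume that Pauli operators can be inserted without changing the noise. The symbol $\kappa$ always denotes the noiseless kernel.

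### B. Why exponential concentration need not be expensive

The main theorem concerns arbitrary random bit strings. To include error mitigation, we allow samples to carry local signed weights.

**Definition 2.** Let $Y\in\{0,1\}^V$ be $G$-dependent. A *weighted shot* for $Y$ is a $G$-dependent family $(\tilde Y_v,\xi_v)_{v\in V}$, with $\tilde Y_v\in\{0,1\}$, together with known real functions $w_T$ of $\xi_T$ such that

$$\mathbb E[w_T f(\tilde Y_T)]=\mathbb E[f(Y_T)],\qquad |w_T|\le 2^{|T|/(2\Delta)}$$

for all $T\subseteq V$ and all functions $f$. An ordinary sample has $\tilde Y=Y$ and $w_T=1$.

**Theorem 1 (Statistical local lemma).** *Let $Y$ be $G$-dependent, and let $p_v$ bound both $\Pr[Y_v=1]$ and $\Pr[\tilde Y_v=1]$. Suppose that $p=\max_v p_v$ satisfies*

$$p\Delta^2\le 1/400 .$$

*Then $\kappa=\Pr[Y=0]$ is positive. Given $G$, a bound $\Lambda\ge\sum_vp_v$, and $\varepsilon,\delta\in(0,1/2]$, an explicit estimator uses*

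$$N=O\!\left(\Delta^2\Big(1+\frac{B\Lambda}{\varepsilon^2}\Big)\ln\frac1\delta\right)$$

*independent weighted shots and achieves $|\ln\hat\kappa-\ln\kappa|\le\varepsilon$ with probability at least $1-\delta$. One may always take $B=m$. If $p\Delta^6\le1/400$, one may take $B=\Delta^3$. The expected running time is polynomial in $m$ and $N$, counting each weight evaluation as one step.*

The Lovász local lemma [7] guarantees that an exponentially rare outcome is possible. Theorem 1 measures its probability without observing it, and without any description of the distribution beyond its graph and the bound $\Lambda$.

The estimator examines small connected patterns of raised flags across several shots. Each raised flag that it uses must have no raised neighbor among the cells still to be examined. The flags used are therefore independent, which controls both the bias and the variance.

**Theorem 2 (Measuring a concentrated kernel).** *Let $p_0$ be the largest flag probability in the noiseless echo circuit, and suppose that $p=p_0+4\eta C$ satisfies $p\Delta^2\le1/400$. Then $\kappa$ can be estimated within a factor $e^{\pm\varepsilon}$, with probability at least $1-\delta$, from*

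$$N=O\!\left(\Delta^3B\;\frac{1+\ln(1/\kappa)+\eta N_g}{\varepsilon^2}\,\ln\frac1\delta\right)$$

*shots of the noisy echo circuit with inserted Pauli operators. Here $B$ is as in Theorem 1. The expected classical time is polynomial in $N$ and $N_g$. If $\eta=0$, nothing is inserted.*

To interpret the hypothesis, suppose that the data enter through Pauli rotations $e^{-i\theta P/2}$, and that corresponding angles for $\boldsymbol x$ and $\boldsymbol x'$ differ by at most $\sigma$. Appendix C shows that

$$p_0\le (C\sigma/2)^2,\qquad\qquad \kappa\le\exp\Big(-\frac1\Delta\sum_v\Pr[Y_v=1]\Big). \tag{1}$$

On a lattice it therefore suffices that $\sigma,\eta\le c_D/L^{D+1}$ for a small constant $c_D$, and the prefactor $\Delta^3B$ is then constant. Neither the bandwidth nor the noise has to shrink with $n$. By the second inequality, $\kappa=e^{-\Omega(m)}$ as soon as the average flag probability is bounded away from zero.

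Relative accuracy is enough to train the model. Let $h(\boldsymbol x)=\sum_ia_i\kappa(\boldsymbol x,\boldsymbol x_i)$ be the exact ridge predictor, where $\boldsymbol a=(K+\lambda\mathbb 1)^{-1}\boldsymbol y$, $K$ is the Gram matrix, $\lambda\ge0$ and $|y_i|\le1$.

**Corollary 1.** *Consider $N_s$ training points and a test point $\boldsymbol x$, with every pair satisfying the hypothesis of Theorem 2. Suppose that the off-diagonal entries in each row of $K$ sum to at most $1/4$. Then $\mathrm{poly}(n,N_s,1/\varepsilon,\ln(1/\delta))$ shots give a predictor $\hat h$ such that, with probability at least $1-\delta$,*

$$|\hat h(\boldsymbol x)-h(\boldsymbol x)|\le6\varepsilon\sum_i\kappa(\boldsymbol x,\boldsymbol x_i).$$

The row-sum condition holds with high probability for polynomial $N_s$ when the mean kernel is exponentially small. In that setting the all-zero count predicts $0$ on unseen data [2]. The new predictor has the sign of the exact one whenever the normalized margin $|h(\boldsymbol x)|/\sum_i\kappa(\boldsymbol x,\boldsymbol x_i)$ exceeds $6\varepsilon$.

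### C. Arbitrary pairs of inputs

Large flag probabilities can be made small in post-processing. Keep each raised flag independently with probability $s$. The probability that none survives is

$$\Phi(s)=\mathbb E\,(1-s)^{|Y|},\qquad \Phi(1)=\kappa .$$

For small $s$, Theorem 1 measures $\Phi(s)$ whatever the inputs are. Extrapolating to $s=1$ gives the following.

**Theorem 3.** *Fix $\Delta$ and suppose that $\eta C\Delta\le1/9$. For every pair of inputs, the following can be done with probability at least $2/3$.*

1. *Estimate $\kappa$ to additive error $\varepsilon$ from $m\,(2/\varepsilon)^{c}$ noisy shots, where $c$ depends only on $\Delta$.*
2. *If the noiseless polynomial $\Phi$ has no complex zero within a known distance $\rho\in(0,1]$ of $[0,1]$, estimate $\kappa$ within a factor $e^{\pm\varepsilon}$ from $(2m/\varepsilon)^{c'}$ noisy shots, where $c'$ depends only on $\Delta$ and $\rho$.*

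*In both cases the expected classical time is polynomial in $N_g$ and the number of shots.*

Part 1 mitigates a global observable under the kind of noise condition used for local ones. The raw signal may be exponentially small: readout flips of probability $\eta$ already limit the all-zero frequency to $(1-\eta)^n$.

Part 2 shows that, on a lattice, a superpolynomial shot cost requires zeros of $\Phi$ to approach the unit interval. Smallness of $\kappa$ alone is not enough.

### D. Limits of the method

We first show that the shot count and the local condition cannot be substantially improved. An estimator here sees only $G$ and the samples, and succeeds with probability at least $2/3$.

**Proposition 1.**

1. *Let $p\le1/400$, $mp\ge6$ and $\varepsilon\le1$. Estimating $\ln\kappa$ to error $\varepsilon$ requires $\Omega(mp/\varepsilon^2)$ samples, even for independent flags with probabilities in $[p/2,p]$. For these laws $\ln(1/\kappa)=\Theta(mp)$.*
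2. *Unless $\mathsf{NP}=\mathsf{RP}$, no estimator running in time $\mathrm{poly}(m,1/\varepsilon)$ works under the weaker condition $p\Delta^2\le100$.*
3. *For every $\Delta$ divisible by $3$, there are graphs on which estimating $\ln\kappa$ to error $1/3$ under the condition $p\Delta\le2$ requires $e^{\Omega(m/\Delta)}$ samples, whatever the running time.*

In Ref. [2] the echo and SWAP tests fail alike. With full post-processing, they differ exponentially.

**Proposition 2.** *There is a family of $n$-qubit embeddings, of unrestricted depth, and of input pairs, for which $O(\sqrt n)$ noiseless echo shots determine $\kappa$ within a factor $2$. Any measurement on copies of the two states that does so for every member of the family needs $2^{\Omega(\sqrt n)}$ copies.*

Finally, the quantum device is needed when the light cones are large.

**Proposition 3.** *Unless $\mathsf{BQP}=\mathsf{BPP}$, no classical polynomial-time algorithm estimates $\kappa$ within a factor $2$ for all polynomial-size noiseless circuits satisfying the hypothesis of Theorem 2. This remains true under the promise $\kappa\le e^{-\Omega(m)}$.*

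## III. Discussion

The size of a fidelity kernel does not determine the cost of measuring it. When the echo is locally close to the all-zero state on a lattice, the cost is logarithmic in $1/\kappa$. Weak known noise adds only the expected number of errors. The circuit is unchanged apart from the Pauli insertions used for mitigation.

These results leave the theorems of Ref. [2] intact and limit what can be concluded from them. They do not rescue highly expressive embeddings with large local flip probabilities and no zero-free region. They require the noise rate to decrease with the light-cone volume, so they are consistent with the barriers for deep circuits at constant noise [2, 8]. They also do not imply that the exact kernel generalizes well, which depends on the task. We have not optimized the constants.

Two questions remain. With unlimited computation, how many samples are needed when $p$ lies between $\Delta^{-2}$ and $\Delta^{-1}$? Can the linear mitigation cost be achieved without a known noise model?

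## References

[1] V. Havlíček et al., Nature **567**, 209 (2019).

[2] S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes, *Exponential concentration in quantum kernel methods*, arXiv:2208.11060.

[3] R. Shaydulin and S. M. Wild, Phys. Rev. A **106**, 042407 (2022).

[4] H.-Y. Huang et al., Nat. Commun. **12**, 2631 (2021).

[5] G. Agliardi et al., *Mitigating exponential concentration in covariant quantum kernels for subspace and real-world data*, arXiv:2412.07915.

[6] K. Temme, S. Bravyi and J. M. Gambetta, Phys. Rev. Lett. **119**, 180509 (2017).

[7] P. Erdős and L. Lovász, *Problems and results on 3-chromatic hypergraphs and some related questions* (1975).

[8] Y. Quek et al., *Exponentially tighter bounds on limitations of quantum error mitigation*, Nat. Phys. (2024).

[9] R. Aghaei Saem, B. Tafreshi, Z. Holmes and S. Thanasilp, *Pitfalls when tackling the exponential concentration of parameterized quantum models* (2025).

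[10] B. Vermersch et al., Phys. Rev. X **14**, 031035 (2024).

[11] M. C. Tran, K. Sharma and K. Temme, *Locality and error mitigation of quantum circuits*, arXiv:2303.06496.

[12] S. Bravyi, D. Gosset and R. Movassagh, Nat. Phys. **17**, 337 (2021).

[13] R. L. Mann and G. Waite, *Approximate counting in local lemma regimes* (2025).

[14] A. Barvinok, *Computing the probability of intersection*, Combin. Probab. Comput. (2026).

[15] M. Coudron, M. J. Gullans, J. Nelson, J. Rajakumar and S. J. S. Tan, arXiv:2610.02146.

[16] N. Alon, Random Struct. Algorithms **2**, 367 (1991).

[17] A. Moitra, *Approximate counting, the Lovász local lemma, and inference in graphical models*, J. ACM (2019).

[18] H. Liu, C. Wang, Y. Yin, Y. Zhang and C. Zhou, *A counting Lovász local lemma*, preprint (2026). Cited from memory.

[19] J. Kahn, N. Linial and A. Samorodnitsky, Combinatorica **16**, 465 (1996).

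[20] A. Barvinok, *Combinatorics and Complexity of Partition Functions* (Springer, 2016).

[21] A. Sly and N. Sun, Ann. Probab. **42**, 2383 (2014).

[22] T. Schuster, J. Haferkamp and H.-Y. Huang, *Random unitaries in extremely low depth*, arXiv:2407.07754.

## Appendix A: Related work

**Measuring small global quantities.** Ref. [9] shows that post-processing cannot overcome concentration for measurements with polynomially many outcomes. Our measurement has $2^m$ outcomes. Vermersch et al. [10] estimate global purities from polynomially many local measurements in one-dimensional systems satisfying approximate factorization conditions. That is the closest measurement protocol we know. Theorem 1 applies to any graph, and its cost does not depend on the number of qubits in a cell.

**Error mitigation.** Restricting probabilistic error cancellation to the light cone of a local observable is due to Tran, Sharma and Temme [11]. We apply that restriction to each term in an expansion of a global observable.

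**Classical algorithms.** Interpolation methods for shallow circuits appear in Ref. [12]. Mann and Waite [13] and Barvinok [14] approximate the probability that no event occurs when local probabilities can be computed. Their worst-case thresholds are exponentially small in the degree. Coudron et al. [15] use such an expansion to estimate constant-depth output probabilities to additive error in polynomial time. For circuits, these algorithms take time exponential in the light-cone size.

**Ideas used in the proofs.** Counting independent sets connected by short hops goes back to Alon [16] and is standard in counting versions of the local lemma [17]. As we recall it, Ref. [18] reaches a condition of order $p\Delta^2\lesssim 1$ for explicitly given constraint problems, through a 2-tree expansion of conditional probabilities. Eq. (B2) should be regarded as a version of that idea, and we claim no novelty for the exponent $2$ in counting. No proof below relies on Ref. [18].

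Our contribution is the estimator from unconditioned and signed samples, its variance bound, and the resulting shot costs. Appendix D adapts a polynomial construction from approximate inclusion–exclusion [19] and Barvinok's interpolation method [20].

## Appendix B: Proof of Theorem 1

Put $b=2\Delta^2$. The hypothesis gives $ebp<e^{-4}$.

### 1. An expansion of $\ln\kappa$

For $S\subseteq V$, let $\mathbf 1_S$ be the indicator that $Y$ vanishes on $S$, and let $Z(S)=\mathbb E\mathbf 1_S$. For $u\notin S$ define the *test*

$$t(u,S)=Y_u\,\mathbf 1_{S\cap\Gamma(u)} .$$

The following procedure makes binary *decisions*, called *skip* and *take*.

**Explore$(v,S)$**, for $v\notin S$. Start with $I=\{v\}$, $F=t(v,S)$ and $A=S\setminus\Gamma(v)$. While $A$ contains a vertex within distance $2$ of $I$, let $u$ be the least such vertex. Make a decision at $u$, with test $t(u,A\setminus\{u\})$:

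- *Skip:* remove $u$ from $A$.
- *Take:* multiply $F$ by minus the test, add $u$ to $I$, and remove $\Gamma(u)$ from $A$.

We have $Y_v\mathbf 1_S=t(v,S)\mathbf 1_{S\setminus\Gamma(v)}$. For $u\in A$ we also have

$$\mathbf 1_A=\mathbf 1_{A\setminus\{u\}}-t(u,A\setminus\{u\})\,\mathbf 1_{A\setminus\Gamma(u)} .$$

Summing over all runs, with $F$ and $A$ at their final values, therefore gives

$$Y_v\mathbf 1_S=\sum_{\rm runs}F\,\mathbf 1_A. \tag{B1}$$

Throughout a run $A\cap\Gamma(I)=\emptyset$, so $I$ is an independent set. At the end, $F$ depends only on $Y_{\Gamma(I)}$, and $A$ is at distance at least $3$ from $I$. Hence $F$ and $\mathbf 1_A$ are independent.

Let $r(v,S)=1-Z(S\cup\{v\})/Z(S)$. For a completed run, write $S\setminus A=\{u_1<\dots<u_j\}$ and $S_i=A\cup\{u_1,\dots,u_{i-1}\}$. If $Z(S)>0$, taking expectations in (B1) and telescoping $Z(A)/Z(S)$ gives

$$r(v,S)=\sum_{\rm runs}\mathbb E[F]\prod_{i=1}^j\frac1{1-r(u_i,S_i)},\qquad |S_i|<|S|. \tag{B2}$$

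A second procedure unrolls this recursion.

**Chain$(v,S)$.** Open the next unused shot and make a decision at $v$, with test $t(v,S)$. On a skip, return. On a take, perform a *round*: run Explore$(v,S)$ on that shot, and then run Chain$(u_i,S_i)$ for $i=1,\dots,j$. After the round, start again.

A *history* $h$ is a finite execution of Chain$(v,S)$. Its *value* $\mathrm{val}(h)$ is the product of the final factors $F$ of all its explorations, each evaluated on its own shot. Let $a(h)$ be the number of rounds of the outermost call.

The control flow depends only on the sequence of skips and takes. It does not depend on the contents of the shots.

**Lemma 1.** *A history with $k\ge1$ takes makes at most $bk$ decisions. Its value depends only on the first $bk$ shots, and only on cells within distance $2k-1$ of $v$.*

*Proof.* A ball of radius $2$ has at most $\Delta^2$ vertices. In an exploration, each new element of $I$ lies in such a ball around an earlier element. All of $S\setminus A$ lies in these balls, and $v\notin S$. Thus $|S\setminus A|\le|I|(\Delta^2-1)$.

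The sizes $|I|$ sum to $k$ over the history. So there are at most $k(\Delta^2-1)$ decisions inside explorations, and at most $1+k(\Delta^2-1)$ calls to Chain. Each call ends with one skip, and at most $k$ of the opening decisions are takes. The total is at most $2k\Delta^2-k+1\le bk$. Every opened shot carries a decision.

Every taken vertex after the first lies within distance $2$ of an earlier one. The value involves only taken vertices and their neighbors. ∎

We will use the following bound, valid for all integers $j\ge0$:

$$\binom{b(j+1)}{j}\le e\,(eb)^j. \tag{B3}$$

For $j\ge1$ it follows from $\binom aj\le(ea/j)^j$ and $(1+1/j)^j\le e$.

**Lemma 2.** *Let the shots be independent samples of $Y$. For every $(v,S)$ and $k\ge1$,*

$$\sum_{h\text{ with }k\text{ takes}}\mathbb E|\mathrm{val}(h)|\le e\,p_v(ebp)^{k-1}. \tag{B4}$$

*Moreover $\kappa>0$, and*

$$-\ln\kappa=\sum_{v\in V}\sum_{k\ge1}\mathbb EX_{v,k},\qquad X_{v,k}=\sum_h\frac{\mathrm{val}(h)}{a(h)},$$

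*where the last sum runs over histories of* Chain$(v,\{1,\dots,v-1\})$ *with $k$ takes.*

*Proof.* A history with $k\ge1$ takes begins with a take. It is determined by the positions of the other $k-1$ takes among at most $bk$ decisions. Its value lies in $\{0,\pm1\}$ and vanishes unless all $k$ taken flags are raised.

Within a shot the taken vertices form an independent set, and different shots are independent. These flags are therefore all raised with probability at most $p_vp^{k-1}$. Now (B3) gives (B4). Summed over $k$, the bound is at most $3p_v$.

We prove by induction on $|S|$ that $Z(S)>0$ and that $r(v,S)$ is the sum of $\mathbb E\,\mathrm{val}(h)$ over histories with one outermost round. The second claim implies $r(v,S)\le3p<1$.

Positivity is clear for $S=\emptyset$. Otherwise it follows from $Z(S)=Z(S\setminus\{u\})(1-r(u,S\setminus\{u\}))$.

Different rounds use different shots. By the induction hypothesis, the histories of Chain$(u_i,S_i)$ with $a$ rounds therefore contribute $r(u_i,S_i)^a$. Summing over $a\ge0$ gives the $i$th factor in (B2), which proves the second claim. All rearrangements are justified by (B4).

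Finally, $\kappa=\prod_v(1-r(v,\{1,\dots,v-1\}))$ and $-\ln(1-r)=\sum_{a\ge1}r^a/a$. ∎

For weighted shots, replace each factor $F(Y)$ by $w_{\Gamma(I)}F(\tilde Y)$. By Definition 2, this preserves $\mathbb EX_{v,k}$ and the locality statement of Lemma 1. Since $|\Gamma(I)|\le\Delta|I|$, a history with $k$ takes now has $|\mathrm{val}(h)|\le2^{k/2}$.

### 2. The second moment

**Lemma 3.** *With weighted shots, $\mathbb EX_{v,k}^2\le7p_v(100p\Delta^2)^{k-1}$.*

*Proof.* Fix the shots. Call a decision *live* if its test, evaluated on $\tilde Y$, equals $1$. A live decision may be skipped or taken. Let $\mathcal E$ be the event that the first decision is live. Outside $\mathcal E$ we have $X_{v,k}=0$.

On $\mathcal E$, call a history *admissible* if it starts with a take, has at most $k$ takes, and takes only at live decisions. Let $H$ be the largest number of live decisions, after the first, in an admissible history.

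The admissible histories are the leaves of a binary tree that branches only at live decisions. There are thus at most $2^H$ of them. Only admissible histories contribute to $X_{v,k}$, so

$$|X_{v,k}|\le2^{k/2}\,2^H\,\mathbf 1[\mathcal E,\ H\ge k-1]. \tag{B5}$$

We claim that, along any history, live decisions in the same shot occur at distinct and nonadjacent vertices, *even when they are skipped*. Suppose that a decision with test $t(u,A')$ is live. All later decisions in that shot concern vertices of $A'$. The test says that the neighbors of $u$ in $A'$ have flag $0$, so none of them can be live.

If $\mathcal E$ holds and $H\ge j$, cut a witnessing history after its first $j+1$ live decisions. This prefix has at most $j+1$ takes. Completing it with skips and applying Lemma 1 shows that its length is at most $b(j+1)$.

The prefix is determined by the positions of its last $j$ live decisions and by which of them are takes, because every other decision after the first is a skip. These data determine $j+1$ pairs (shot, vertex) without reference to the outcomes. By the claim, we need only count data for which the corresponding flags are mutually independent. A union bound and (B3) give

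$$\Pr[\mathcal E,\ H\ge j]\le\binom{b(j+1)}{j}2^jp_vp^j\le e\,p_v(2ebp)^j. \tag{B6}$$

Since $8ebp<0.11$, combining (B5) and (B6) yields

$$\mathbb EX_{v,k}^2\le2^ke\,p_v\sum_{j\ge k-1}(8ebp)^j\le7p_v(32e\,p\Delta^2)^{k-1}.$$

It remains to note that $32e<100$. ∎

### 3. The estimator

Set $k_*=\lceil\ln(2+6\Lambda/\varepsilon)\rceil$ and take $N\ge bk_*$ shots. For each $k\le k_*$, split the same shots into $\lfloor N/(bk)\rfloor\ge N/(2bk)$ disjoint batches of size $bk$. Let $\bar X_k$ be the average of $X_k=\sum_vX_{v,k}$ over these batches. Output

$$\hat\kappa=\exp\Big(-\sum_{k\le k_*}\bar X_k\Big).$$

*Bias.* By Lemma 2, the bias of $\ln\hat\kappa$ is at most $3\Lambda e^{-4k_*}\le\varepsilon/2$.

*Variance.* By Lemma 1, $X_{u,k}$ and $X_{v,k}$ are independent when $u$ and $v$ are at distance at least $4k$. Each is therefore correlated with at most $\min(m,\Delta^{4k-1})$ terms. For either choice of $B$ in the theorem, Lemma 3 gives

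$$\mathrm{Var}\,X_k\le\min(m,\Delta^{4k-1})\cdot7\Lambda(100p\Delta^2)^{k-1}\le7B\Lambda\,4^{-(k-1)} .$$

Standard deviations are subadditive, and $\sum_{k\ge1}\sqrt k\,2^{-(k-1)}\le\sqrt8$ by Cauchy–Schwarz. Hence

$$\mathrm{Var}(\ln\hat\kappa)\le112\,bB\Lambda/N .$$

For $N\ge\max(bk_*,\,1792\,bB\Lambda/\varepsilon^2)$, Chebyshev's inequality gives error at most $\varepsilon$ with probability at least $3/4$. The median of $O(\ln(1/\delta))$ repetitions has failure probability at most $\delta$. Since $k_*=O(1+\Lambda/\varepsilon^2)$, this is the stated shot count.

*Time.* Compute $X_{v,k}$ by a depth-first search through the admissible histories. By (B6), their expected number is $O(1)$. Each has at most $bk$ decisions, and each decision takes time polynomial in $m$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

### 1. Proof of Eq. (1)

Fix a cell $v$. In the factor $U(\boldsymbol x)$, replace every gate outside the cone of $v$ by its value at $\boldsymbol x'$. This does not change the law of $Y_v$.

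Replacing the remaining gates as well would make the output exactly $|0^n\rangle$. There are at most $C$ of them, and each replacement moves the state by at most $\sigma/2$ in norm. Thus $\Pr[Y_v=1]\le(C\sigma/2)^2$.

For the second inequality, color $G$ properly with $\Delta$ colors. Some color class carries at least a $1/\Delta$ fraction of $\sum_v\Pr[Y_v=1]$. Its flags are independent, and all of them vanish when $Y=0$. ∎

### 2. Noisy circuits give weighted shots

**Lemma 4.** *If $\eta C\Delta\le1/9$, one run of the noisy circuit with randomly inserted Pauli operators gives a weighted shot for the noiseless flags. Moreover,*

$$|\Pr[\tilde Y_v=1]-\Pr[Y_v=1]|\le4\eta C_v,$$

*where $C_v$ is the size of the cone of $v$.*

*Proof.* Give maps of the form $\sum_Pc_P\,P(\cdot)P$ the submultiplicative norm $\sum_P|c_P|$. The noise $\mathcal N_g$ after gate $g$ is within $2\eta$ of the identity. Since $\eta\le1/9$, the Neumann series shows that

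$$\mathcal N_g^{-1}=\sum_Pc_{g,P}\,P(\cdot)P$$

is within $2\eta/(1-2\eta)\le3\eta$ of the identity. Its coefficients sum to $1$, so $\gamma_g=\sum_P|c_{g,P}|$ lies in $[1,1+3\eta]$.

Independently after each gate, insert $P$ with probability $|c_{g,P}|/\gamma_g$ and record $\omega_g=\gamma_g\,\mathrm{sgn}(c_{g,P})$. Let $\xi_v$ list the insertions in the cone of $v$. Let $w_T$ be the product of $\omega_g$ over the union of the cones of $T$.

Inside that union, the weighted average of the insertions cancels the noise. Operations outside it do not affect $\tilde Y_T$. This proves the expectation identity in Definition 2. Also,

$$|w_T|\le e^{3\eta C|T|}\le e^{|T|/(3\Delta)}\le2^{|T|/(2\Delta)} .$$

Disjoint cones involve disjoint qubits, noise and insertions, so the family is $G$-dependent.

Finally, except with probability $4\eta C_v$, the cone of $v$ contains no error and no nontrivial insertion. Conditioned on this, $\tilde Y_v$ has the law of $Y_v$. ∎

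### 3. Proof of Theorem 2

The hypothesis implies $\eta C\Delta\le1/9$. Apply Theorem 1 with $p_v=\Pr[Y_v=1]+4\eta C_v$.

The cells whose cones contain a given gate are pairwise adjacent, so $\sum_vC_v\le\Delta N_g$. By Eq. (1),

$$\sum_vp_v\le\Delta\big(\ln(1/\kappa)+4\eta N_g\big).$$

It remains to find a suitable $\Lambda$ without knowing $\kappa$. Let $\mu=\mathbb E|\tilde Y|$. Dependence on $G$ gives $\mathrm{Var}|\tilde Y|\le\Delta\mu$. A median of means over $O(\Delta\ln(1/\delta))$ preliminary shots therefore gives $\hat\mu$ with $|\hat\mu-\mu|\le(\mu+1)/4$, except with probability $\delta/2$.

By Lemma 4, the number $\Lambda=2\hat\mu+1+8\eta\Delta N_g$ then bounds $\sum_vp_v$. It is also $O(\Delta(1+\ln(1/\kappa)+\eta N_g))$. Theorem 1 with failure probability $\delta/2$ completes the proof. ∎

### 4. Proof of Corollary 1

Estimate every off-diagonal training entry and every test entry within a factor $e^{\pm\varepsilon}$. We may use $\Lambda=m$ in Theorem 1, so a union bound gives a polynomial total cost. Each estimate differs from the true entry by at most $2\varepsilon$ times that entry.

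Let $M=K+\lambda\mathbb 1$, and let $\hat M$ be its estimate. In the maximum-row-sum norm, diagonal dominance gives $\|M^{-1}\|\le4/3$ and $\|\hat M^{-1}\|\le2$. Also $\|\hat M-M\|\le\varepsilon/2$.

It follows that $\|\hat{\boldsymbol a}\|_\infty\le2$ and $\|\hat{\boldsymbol a}-\boldsymbol a\|_\infty\le4\varepsilon/3$. Therefore

$$|\hat h(\boldsymbol x)-h(\boldsymbol x)|\le\Big(4\varepsilon+\frac{4\varepsilon}3\Big)\sum_i\kappa(\boldsymbol x,\boldsymbol x_i).\qquad∎$$

## Appendix D: Proof of Theorem 3

Put $s_0=1/(400\Delta^6)$. Take the weighted shots of Lemma 4 and keep each raised flag independently with probability $s\le s_0$. The results are weighted shots for the correspondingly thinned noiseless flags, and all flag probabilities are at most $s_0$.

Theorem 1 thus estimates $\ln\Phi(s)$ to error $\tau$ from $O_\Delta(m\tau^{-2}\ln(1/\delta))$ shots, for any $s\in[0,s_0]$.

**Part 1.** Let $T_j$ be the $j$th Chebyshev polynomial. Since

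$$T_{M-1}(e^{s_0/M})\ge\tfrac12\big(1+\sqrt{2s_0/M}\big)^{M-1},$$

we can fix an integer $M=M(\Delta)$ with $T_{M-1}(e^{s_0/M})\ge4eM/s_0$. Set $\ell=\lceil\log_2(2/\varepsilon)\rceil$ and $\nu=s_0/(M\ell)$. Define

$$\varphi(u)=\left(\frac{T_{M-1}(ue^{s_0/M})}{T_{M-1}(e^{s_0/M})}\right)^{\!\ell}\ \prod_{i=1}^{\ell}\frac{u-e^{-\nu i}}{1-e^{-\nu i}}=\sum_{j=0}^{M\ell}\varphi_ju^j .$$

Then $\varphi(1)=1$, and $\varphi(e^{-\nu y})=0$ for $y=1,\dots,\ell$. The denominators satisfy

$$\prod_{i=1}^\ell(1-e^{-\nu i})\ge(\nu/2)^\ell\,\ell!\ge\Big(\frac{s_0}{2eM}\Big)^{\ell}.$$

For $y>\ell$ and $u=e^{-\nu y}$, the argument $ue^{s_0/M}$ lies in $[0,1]$. Hence $|\varphi(e^{-\nu y})|\le2^{-\ell}$. Averaging over $y=|Y|$ gives

$$\Big|\kappa-\sum_j\varphi_j\,\Phi(1-e^{-\nu j})\Big|\le\varepsilon/2 .$$

Every argument $1-e^{-\nu j}$ lies in $[0,s_0]$. The sum of the absolute coefficients of a polynomial is submultiplicative, so $\sum_j|\varphi_j|\le c_1^\ell$ for some $c_1=c_1(\Delta)$.

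Since $0\le\Phi\le1$ on $[0,1]$, it suffices to estimate each of the $M\ell+1$ logarithms with $\tau=\varepsilon/(4c_1^\ell)$. A union bound gives the stated cost.

**Part 2.** Let $\Omega$ be the convex set of points within distance $\rho/2$ of $[0,1]$. The polynomial $\Phi$ has at most $m$ zeros, each at distance at least $\rho/2$ from $\Omega$. The branch $g=\ln\Phi$ with $g(0)=0$ therefore satisfies $|g'|\le2m/\rho$ and $|g|\le3m/\rho$ on $\Omega$.

Put $\alpha=\rho/4$ and

$$\chi(z)=-\alpha\ln\big(1-(1-e^{-1/\alpha})z\big).$$

This map is increasing on $[0,1]$, with $\chi(0)=0$ and $\chi(1)=1$. For $|z|\le1$, its real part lies in $[-\alpha\ln2,1]$ and its imaginary part has modulus at most $\alpha\pi/2$. It thus maps the closed unit disk into the interior of $\Omega$. By compactness, it is analytic and takes values in $\Omega$ on a disk $|z|\le\beta$, where $\beta=\beta(\rho)>1$.

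Fix $z_*\in(0,1]$ with $z_*<\beta-1$ and $\chi(z_*)\le s_0$. Let $Q$ be the polynomial interpolating $g\circ\chi$ at $z_j=jz_*/d$, for $j=0,\dots,d$. Hermite's remainder formula on $|z|=\beta$ gives

$$|\ln\kappa-Q(1)|\le\frac{3m}{\rho}\,\frac{\beta}{\beta-1}\,(\beta-z_*)^{-(d+1)} .$$

This is at most $\varepsilon/2$ for some $d=O_{\Delta,\rho}(\ln(2m/\varepsilon))$.

The value $Q(1)$ is a linear combination of the numbers $\ln\Phi(\chi(z_j))$. The absolute values of its Lagrange coefficients sum to at most

$$\sum_{j=0}^d\frac{(d/z_*)^d}{j!\,(d-j)!}\le(2e/z_*)^d .$$

Estimating each number with $\tau=(\varepsilon/2)(z_*/2e)^d$ proves the claim. ∎

## Appendix E: Proofs of Propositions 1–3

### 1. Proof of Proposition 1

*Part 1.* Compare independent flags of probability $p$ with independent flags of probability $p'=p-3\varepsilon/m\ge p/2$. Both laws arise from product rotation embeddings.

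Their values of $\ln\kappa$ differ by at least $3\varepsilon$, so an estimator distinguishes them. The relative entropy per sample is at most

$$\frac{m(p-p')^2}{p(1-p)}=O\Big(\frac{\varepsilon^2}{mp}\Big).$$

Pinsker's inequality gives the claim.

*Part 2.* We use the following theorem [21]. For $d\ge3$ and $\lambda>\lambda_c=(d-1)^{d-1}/(d-2)^d$, the independence polynomial $\sum_I\lambda^{|I|}$ of $d$-regular graphs has no fully polynomial randomized approximation scheme unless $\mathsf{NP}=\mathsf{RP}$.

Take $d\ge10$. In a $d$-regular graph on $n$ vertices, occupy each vertex independently with probability $5/d$. Flag an edge if both endpoints are occupied. These flags are easy to sample. Their dependency graph is the line graph, with $\Delta=2d-1$ and $p=25/d^2$, so $p\Delta^2\le100$.

The probability of no flag is $(1-5/d)^n\sum_I\lambda^{|I|}$, where

$$\lambda=\frac5{d-5}>\frac4{d-2}\ge\lambda_c .$$

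An efficient estimator would therefore be an approximation scheme of the excluded kind.

*Part 3.* On a path with $\ell\ge2$ vertices, let $P$ be the law of independent bits that equal $1$ with probability $2/3$. Put

$$P'(y)=P(y)+3^{-\ell}(-1)^{|y|}.$$

Since $P(y)\ge3^{-\ell}$, this is a probability distribution. Every proper marginal of $P'$ equals that of $P$. Two disjoint, nonadjacent and nonempty sets cannot cover the path, so both laws are dependent with respect to it.

Now replace each vertex by $j=\Delta/3$ cells. Join cells that come from equal or adjacent vertices. When a bit equals $1$, raise one of its $j$ flags uniformly at random. The resulting laws are $G$-dependent, with $m=j\ell$ and $p=2/\Delta$.

Their all-zero probabilities differ by a factor $2$, while their total variation distance is $\frac12(2/3)^\ell$. Since $\ln2>2/3$, an estimator with error $1/3$ distinguishes them. It therefore needs $\Omega((3/2)^\ell)$ samples. ∎

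### 2. Proof of Proposition 2

Arrange $n=\ell^2$ qubits, with $\ell$ even, in a line of $\ell$ cells of size $\ell$. Let $W$ be any two-layer brickwork of unitaries on pairs of neighboring cells, each compiled into gates within its pair. Put $U(x)=WR(x)$, where $R(x)$ rotates one qubit of each cell by $x$ about the $y$-axis.

Then $\Delta=O(1)$. For the pair $(x,0)$, each flag has probability $\sin^2(x/2)$, and $\kappa=\cos^{2\ell}(x/2)$. Choose $x_1,x_2$ with flag probabilities $c$ and $2c$, where $c=1/(800\Delta^6)$. Theorem 2 gives the echo upper bound. The two kernels $\kappa_1,\kappa_2$ are $e^{-\Theta(\ell)}$, and $\kappa_1/\kappa_2>4$ for large $\ell$.

For the lower bound, draw the bricks from the Haar measure. By Theorem 1 of Ref. [22], $W$ is a unitary $k$-design with relative error $\epsilon$ whenever $\ell\ge\log_2(nk^2/\epsilon)$. Thus, for $k^2\le2^\ell/(100n)$ copies in total, replacing $W$ by a global Haar unitary changes the averaged state by at most $1/100$ in trace distance.

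Under a global Haar unitary, the averaged state depends only on the fidelity of the pair. Write the second vector as $\sqrt{\kappa}\,|\psi\rangle+\sqrt{1-\kappa}\,|\psi^\perp\rangle$, where $|\psi\rangle$ is the first. Replacing its copies by copies of $|\psi^\perp\rangle$ costs at most $\sqrt{k\kappa}$ in trace distance.

The averaged states for $x_1$ and $x_2$ are therefore within $2\sqrt{k\kappa_1}+1/50$. An estimate within a factor $2$ distinguishes the two cases, which requires trace distance at least $1/3$. Hence either $k^2>2^\ell/(100n)$ or $k=\Omega(1/\kappa_1)$. In both cases $k=2^{\Omega(\sqrt n)}$. ∎

### 3. Proof of Proposition 3

Take a polynomial-size quantum circuit whose acceptance probability $q$ is either at least $2/3$ or at most $1/3$. Form a cell that runs the circuit, applies $R_y(x)$ to an extra qubit controlled on acceptance, and undoes the circuit. Use $j$ disjoint copies of this cell, and $j$ further single-qubit cells that apply $R_y(x)$.

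Choose $x\in(0,\pi)$ with $\sin^2(x/2)=1/400$, and compare it with the input $0$. Then $\Delta=1$, every flag probability is at most $1/400$, and

$$\kappa=\Big(\frac{399}{400}\Big)^{j}\big[1-q(1-\cos(x/2))\big]^{2j}.$$

This is $e^{-\Omega(m)}$ for $m=2j$. The two ranges of $q$ give values separated by a factor $e^{\Omega(j)}$. For large enough $j$, an estimate within a factor $2$ therefore decides the original instance. ∎
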